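# Support Alignment in High Dimensions via a Quantitative Cramér–Wold Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Support alignment is meant to register two domains without being misled by differences in their densities. We determine, up to a factor $\sqrt{\log d}$, how large a difference it can tolerate in dimension $d$ with polynomially many samples. Our domains share an unknown convex support up to a translation, and their densities agree within a factor $1+\beta$. The critical value of $\beta$ is about $d^{-1/2}$. Below it, linear discriminators align the supports. Above it, every method leaves them almost disjoint in the worst case. The positive result follows from a sharp quantitative Cramér–Wold theorem for translates of a convex body. Behind it is a sharp inequality between halfspace depth and the area of shadows, valid for all convex bodies. The negative result holds already for label shift with two classes.

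## 1. Introduction

Many domain adaptation methods transform the target data until its distribution matches that of the source. When class proportions differ between the domains, an exact match forces classification errors (Zhao et al., 2019). This has led to weaker goals. Wu et al. (2019) ask only for a bounded density ratio, and Johansson et al. (2019) emphasize the overlap of supports.

Tong et al. (2021; 2022) arranged these goals in a spectrum that ends with equality of supports, and proposed an adversarial method for that endpoint. They showed that the supports of linear projections can miss a support discrepancy, while the optimal log-loss discriminator detects it. These statements concern populations. They leave open whether a feasible number of samples can reveal the alignment when the densities disagree.

In this paper, we answer this question for translations of convex supports in $\mathbb R^d$. Suppose that the density ratio is within a factor $1+\beta$ and that there are $n$ samples, with $d^{10}\le n\le e^{\sqrt d}$. Up to constants and sampling error, the worst-case fraction of the support that remains misaligned lies between

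$$\min\Big\{1,\frac{\beta\sqrt d}{\log n}\Big\}\qquad\text{and}\qquad \frac{\beta\sqrt d}{\sqrt{\log n}}.$$

The upper bound uses only linear projections, and the lower bound applies to every procedure. Matching the two sample means gives $\beta\sqrt d$. In the worst case, therefore, no discriminator tolerates more density shift than mean matching does, beyond a logarithmic factor.

The classical bound on shadows of convex bodies would give $d$ in place of $\sqrt d$. We obtain the right order by proving a sharp replacement (Theorem 3.2). Appendix A discusses related work and the origin of the tools we use.

## 2. Support mismatch and the critical density ratio

**Notation** A convex body $K\subset\mathbb R^d$ is a compact convex set with nonempty interior. Its volume is $|K|$, and $\mu_K$ is the uniform distribution on it. Fix $\Lambda\ge1$. A distribution on $K$ is *regular* if its density lies between $1/(\Lambda|K|)$ and $\Lambda/|K|$. Following Tong et al. (2021), $p$ and $q$ are *$(\beta,\beta)$-aligned* if $p\le(1+\beta)q$ and $q\le(1+\beta)p$. Halfspaces are closed. The positive constants $c,C,d_0$ depend at most on $\Lambda$, and $c,C$ may change from line to line.

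### 2.1. Support mismatch

An instance consists of a convex body $K$, a regular distribution $p$ on $K$, a distribution $q$ that is $(\beta,\beta)$-aligned with $p$, and a shift $\theta\in\mathbb R^d$. All four are unknown. We observe independent samples

$$X_1,\dots,X_n\sim p,\qquad Y_1,\dots,Y_n\ \text{ with }\ Y_j-\theta\sim q.$$

An estimate $\hat\theta$ moves the target support to $K+\theta-\hat\theta$. Its loss is $\Delta_K(\hat\theta-\theta)$, where

$$\Delta_K(v)=1-\frac{|K\cap(K+v)|}{|K|}.\tag{1}$$

This loss is affine invariant. Up to constant factors, it is the symmetric support difference of Tong et al. (2021) with the 0–1 ground metric. That quantity is the mass on which the optimal log-loss discriminator equals 0 or 1.

The minimax risk is $\mathcal R(d,n,\beta)=\inf_{\hat\theta}\sup\mathbb E\,\Delta_K(\hat\theta-\theta)$, where the supremum is over instances.

### 2.2. The critical density ratio

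**Theorem 2.1.** *Let $d\ge d_0$, $n\ge d^{10}$ and $0\le\beta\le1$. Then*

$$\mathcal R(d,n,\beta)\le C(\beta+n^{-1/5})\sqrt{\frac d{\log n}}.\tag{2}$$

*If also $n\le e^{cd}$, then*

$$\mathcal R(d,n,\beta)\ge1-\exp\Big(-\frac{c\beta\sqrt d}{(1+d^{-1}\log^2n)\log n}\Big)-\frac1n.\tag{3}$$

*The lower bound holds even if $K$ is symmetric and $p$ is uniform.*

*Remark 2.1.1.* Let $n\ge d^{10}$ be polynomial in $d$. The risk tends to 0 if $\beta=o(\sqrt{\log d/d})$. It tends to 1 if $\beta\sqrt d/\log d\to\infty$.

*Remark 2.1.2.* For $\beta=0$, loss $\varepsilon$ is attainable with $O(d^2/\varepsilon^2)$ samples (Proposition 4.1). For any fixed $\beta>0$, the supports remain almost disjoint after $e^{o(\sqrt d)}$ samples, and loss below $c\beta d^{-3/2}$ requires $e^{cd}$ samples.

## 3. Quantifying support mismatch in 1D spaces

A convex body is determined by the supports of its linear projections. A finite sample, however, sees only the parts of those projections that carry noticeable mass. We therefore call $p$ and $p'$ *$(\beta,\delta)$-aligned on slices* if, for every halfspace $H$,

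$$p(H)\le(1+\beta)p'(H)+\delta,\qquad p'(H)\le(1+\beta)p(H)+\delta.\tag{4}$$

The next theorem gives the largest support mismatch that can pass this test.

**Theorem 3.1.** *Let $d\ge d_0$, $0\le\beta\le3$ and $0<\delta\le d^{-4}$.*

1. *If a regular distribution on $K$ and its translate by $v$ are $(\beta,\delta)$-aligned on slices, then*
$$\Delta_K(v)\le C(\beta+\sqrt\delta)\sqrt{d/\log(1/\delta)}.$$
2. *If $\delta\ge e^{-cd}$, there are $K$ and $v$ such that $\mu_K$ and $\mu_{K+v}$ are $(\beta,\delta)$-aligned on slices and*
$$\Delta_K(v)\ge1-\exp\big(-c\beta\sqrt{d/\log(1/\delta)}\big).$$

### 3.1. Shadows and depth

The *depth* of a point $z$ under $p$ is the infimum of $p(H)$ over halfspaces $H\ni z$. Let $K|v^\perp$ be the orthogonal projection of $K$ along $v$, and put

$$\sigma_K(v)=|v|\,\frac{\operatorname{vol}_{d-1}(K|v^\perp)}{|K|}.$$

Translation by $v$ removes length at most $|v|$ from each chord parallel to $v$. Hence $\Delta_K(v)\le\sigma_K(v)$.

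**Theorem 3.2.** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$, and let $k\ge1$. If $z$ and $z'$ have depth at least $e^{-k}$ under $\mu_K$, then*

$$\sigma_K(z'-z)\le18\sqrt{dk}.$$

**Corollary 3.3.** *If $\Sigma$ is the covariance of $\mu_K$, then $\sigma_K(v)\le C\sqrt d\,|\Sigma^{-1/2}v|$ for every $v$, with $C$ universal.*

The diagonal of a cube attains this order. Thus, among isotropic convex bodies, the cube has the largest shadow relative to its volume, up to a universal constant.

## 4. Sliced support alignment

Theorem 3.1 suggests an estimator. Put $\eta=n^{-2/5}/12$. Choose $\hat\theta$ so that the empirical distributions of $(X_i)$ and $(Y_j-\hat\theta)$ are $(\beta,3\eta)$-aligned on slices. If there is no such vector, return 0. We call this *sliced support alignment*.

**Proposition 4.1.** *Let $d\ge d_0$, $n\ge d^{10}$ and $0\le\beta\le1$.*

1. *Sliced support alignment satisfies the bound (2).*
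2. *If $K$ is a polytope with $m$ facets, the same estimator has expected loss at most $Cmn^{-2/5}$.*
3. *Mean matching, $\hat\theta=\bar Y-\bar X$, has expected loss at most $C(\beta\sqrt d+d/\sqrt n)$.*

**Effect of the number of facets** The bound in part 2 does not involve $\beta$. Support alignment does ignore density shift when the sample is large enough to see each facet.

## 5. Hard instances

For the lower bound, we intersect a Poisson family of random slabs. The resulting polytope has a sharp boundary, but the sample is too small to locate its facets. The data look like independent draws from a smooth radial density. For that density, a small translation is almost exactly a bounded reweighting. The same translation can move most of the polytope off itself.

**Label shift** The reweighting $w$ takes values in $[e^{-\beta/3},e^{\beta/3}]$. Give a point $x$ the label 1 with probability $(w(x)-e^{-\beta/3})/(e^{\beta/3}-e^{-\beta/3})$, and the label 0 otherwise. Then $p$ and $q$ have the same two class-conditional distributions and differ only in their class proportions.

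**Limitations** A factor $\sqrt{\log n}$ separates (2) and (3) when $\log n\le\sqrt d$, and the gap is larger beyond that range. Theorem 3.1 is sharp, so improving (2) requires more than the test (4). We give no polynomial-time implementation of the sliced estimator, although mean matching takes linear time. We treat only translations of convex supports.

## References

Berwald, L. Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Mathematica*, 79, 1947.

Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

Caffarelli, L. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Annals of Mathematics*, 131, 1990.

Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

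Cordero-Erausquin, D. and Klartag, B. Moment measures. *Journal of Functional Analysis*, 268, 2015.

Eldan, R. A polynomial number of random points does not determine the volume of a convex body. *Discrete & Computational Geometry*, 46, 2011.

Fathi, M. Stein kernels and moment maps. *Annals of Probability*, 47, 2019.

Fradelizi, M., Madiman, M., and Wang, L. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 2016.

Gao, Z. and Han, Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *arXiv:2002.06471*, 2020.

Gardner, R. and Zhang, G. Affine inequalities and radial mean bodies. *American Journal of Mathematics*, 120, 1998.

Goyal, N. and Rademacher, L. Learning convex bodies is hard. In *COLT*, 2009.

Hörrmann, J. and Hug, D. On the volume of the zero cell of a class of isotropic Poisson hyperplane tessellations. *Advances in Applied Probability*, 46, 2014.

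Jia, H., Kothari, P., and Vempala, S. Beyond moments: Robustly learning affine transformations with asymptotically optimal error. *arXiv:2302.12289*, 2023.

Johansson, F., Sontag, D., and Ranganath, R. Support and invertibility in domain-invariant representations. In *AISTATS*, 2019.

Klartag, B. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, 2014.

Kolesnikov, A. Mass transportation and contractions. *arXiv:1103.1479*, 2011.

Ma, T., Verchand, K., Berrett, T., Wang, T., and Samworth, R. Estimation beyond missing (completely) at random. *arXiv:2410.10704*, 2024.

Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

OpenAI. Preprint on the logarithmic Brunn–Minkowski conjecture, 2026. Cited from memory; see Appendix A.

Tong, S., Garipov, T., Zhang, Y., Chang, S., and Jaakkola, T. Adversarial support alignment via relaxed 1D optimal transport. In *ICML Workshop on Uncertainty and Robustness in Deep Learning*, 2021.

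Tong, S., Garipov, T., Zhang, Y., Chang, S., and Jaakkola, T. Adversarial support alignment. In *ICLR*, 2022.

Wu, Y., Winston, E., Kaushik, D., and Lipton, Z. Domain adaptation with asymmetrically-relaxed distribution alignment. In *ICML*, 2019.

Zhao, H., Tachet des Combes, R., Zhang, K., and Gordon, G. On learning invariant representations for domain adaptation. In *ICML*, 2019.

## A. Related work

**Estimation under reweighting.** Gao & Han (2020) compare two regression functions under a bounded density ratio in fixed dimension. Ma et al. (2024) estimate a mean under bounded selection bias and find logarithmic rates for Gaussians. Jia et al. (2023) observe that an error $\varepsilon$ in the center of a cube can cost $\varepsilon\sqrt d$ in total variation. They remove this loss with an algorithm specific to parallelepipeds. Corollary 3.3 shows that no convex body is worse than their example. Theorem 2.1 shows that the loss cannot be removed for an unknown convex body, beyond logarithmic factors.

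**Learning convex bodies.** Goyal & Rademacher (2009) and Eldan (2011) prove superpolynomial sample lower bounds for learning a convex body and its volume. Such bounds do not by themselves apply to alignment, which is easy for every body when $\beta=0$. Random cuts are a standard source of hard convex sets (Nazarov, 2003; Eldan, 2011). Our polytope is a symmetric version of the Poisson zero cell studied by Hörrmann & Hug (2014).

**Shadows.** The best bound we know from earlier work that holds in every direction is $\sigma_K(z'-z)\le d$ for $z,z'\in K$ (Gardner & Zhang, 1998). For isotropic bodies, Cauchy's surface area formula gives $O(\sqrt d)$ on average over unit directions.

**Moment coordinates.** Proposition B.1 extends the varentropy bound $\operatorname{Var}(V)\le d$; see Fradelizi et al. (2016). Its proof uses moment measures and their Stein kernels (Cordero-Erausquin & Klartag, 2015; Klartag, 2014; Fathi, 2019).

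We claim no credit for the method of that proof, namely the use of the operator $A(A-1)$ and the estimate (7). We recall it from a proof of the logarithmic Brunn–Minkowski conjecture (OpenAI, 2026), where it is applied to even measures. We have not checked this attribution against the text. Section C.1 gives a complete argument without symmetry and does not rely on that preprint. The contributions claimed here are the results of Sections 2–4.

## B. Complementary theoretical results

### B.1. Convex summands of a potential are nearly affine

**Proposition B.1.** *Let $w_1,w_2:\mathbb R^d\to(-\infty,\infty]$ be convex and lower semicontinuous. Suppose that $V=w_1+w_2$ satisfies $0<\int e^{-V}<\infty$, and let $\mu$ have density proportional to $e^{-V}$. Then there is an affine function $\ell$ with*

$$\mathbb E_\mu(w_1-\ell)^2\le d.$$

### B.2. Standard facts

We use the following known results. Brazitikos et al. (2014) is a general reference for the convex geometry.

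- **Contraction.** If $D^2U\preceq aI$ and $D^2V\succeq bI$, the Brenier map between the probability densities $e^{-U}$ and $e^{-V}$ on $\mathbb R^d$ is $\sqrt{a/b}$-Lipschitz (Caffarelli, 2000; Kolesnikov, 2011).
- **Regularity.** A strictly convex Alexandrov solution of $\det D^2\varphi=f$, with $f$ positive and locally Hölder, is locally $C^{2,\alpha}$ (Caffarelli, 1990).
- **Berwald's inequality.** A nonnegative concave function $f$ on a convex body satisfies $\mathbb Ef^j\le j!\,(\mathbb Ef)^j$ under the uniform distribution, for all integers $j\ge1$ (Berwald, 1947).
- **Depth.** Every distribution on $\mathbb R^d$ has a point of depth at least $1/(d+1)$. The centroid of $K$ has depth at least $1/e$ under $\mu_K$.
- **Log-concavity.** Marginals of log-concave functions are log-concave. A log-concave density on $\mathbb R$ with variance 1 is at most 1.
- **Caps.** For $u$ uniform on the unit sphere and $e$ a unit vector, $\mathbb P(|\langle u,e\rangle|>t)\le2e^{-dt^2/2}$.
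- **VC inequality.** With probability at least $1-1/(2n)$, an empirical distribution of $n$ points approximates all halfspace probabilities within $C\sqrt{(d+\log n)/n}$.

## C. Proofs of the theoretical results

### C.1. Proof of Proposition B.1

In Steps 1–4, assume that $w_1,w_2$ are smooth and that $M:=D^2V$ satisfies $a^{-1}I\preceq M\preceq aI$ for some $a\ge1$. Translate so that $\mu$ is centered. Expectations and $L^2$ norms refer to $\mu$, and repeated indices are summed.

**Step 1: moment coordinates.** We find a smooth $\varphi$ with $a^{-1}I\preceq D^2\varphi\preceq aI$ such that $\nabla\varphi$ pushes the normalized measure $e^{-\varphi}$ to $\mu$.

Consider the functions $\varphi$ that satisfy these Hessian bounds weakly and have $\varphi(0)=0$ and $\nabla\varphi(0)=0$. They form a convex set, compact under locally uniform convergence. For such a $\varphi$, let $\nabla\psi$ be the Brenier map from the normalized $e^{-\varphi}$ to $\mu$. Contraction, applied to this map and its inverse, gives the same Hessian bounds for $\psi$.

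Let $z_0$ minimize $\psi$. The map $\varphi\mapsto\psi(\cdot+z_0)-\psi(z_0)$ preserves our set, and it is continuous by compactness and uniqueness of Brenier maps. The Schauder–Tychonoff theorem gives a fixed point.

At a fixed point, both $\nabla\varphi(z-z_0)$ and $\nabla\varphi(z)$ have mean zero under $e^{-\varphi}$. Since $\langle\nabla\varphi(z)-\nabla\varphi(z-z_0),z_0\rangle\ge|z_0|^2/a$, we get $z_0=0$. Finally, $\det D^2\varphi$ is a constant multiple of $e^{V(\nabla\varphi)-\varphi}$. Regularity and Schauder estimates show that $\varphi$ is smooth.

Put $\tau(x)=D^2\varphi((\nabla\varphi)^{-1}(x))$. Let $\nabla^*Y=-\partial_jY_j+Y_j\partial_jV$ be the adjoint of the gradient, applied to matrices row by row. Then

$$\nabla^*\tau=x,\qquad \tau_{kl}\partial_l\tau_{ij}\ \text{ is symmetric in }i,j,k,\qquad \partial_j\nabla^*Y=\nabla^*\partial_jY+M_{jk}Y_k.\tag{5}$$

The first identity is integration by parts against $e^{-\varphi}$. The tensor in the second is $D^3\varphi$. The third follows by differentiation.

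**Step 2: a second-order estimate.** Define $Au=\nabla^*(\tau\nabla u)=-\tau_{ij}u_{ij}+x_iu_i$. For $u\in C_c^\infty$, set

$$h=D^2u,\qquad N=\tau h,\qquad B=\tau h\tau,\qquad W=\nabla^*B,\qquad g=\nabla^*W.$$

By (5), both $W_i$ and $(\tau\nabla(Au-u))_i$ equal

$$(\tau hx)_i-\tau_{il}(\partial_l\tau_{jk})h_{jk}-\tau_{il}\tau_{jk}u_{jkl}.$$

Hence

$$W=\tau\nabla(A-1)u,\qquad g=A(A-1)u.\tag{6}$$

We claim that

$$\mathcal T:=\mathbb E\operatorname{tr}(B\tau^{-1}BM)\le\mathbb Eg^2.\tag{7}$$

Write $(DW)_{ij}=\partial_jW_i$. The last identity in (5) gives $\mathbb Eg^2=\mathbb E\operatorname{tr}((DW)^2)+\mathbb E\langle MW,W\rangle$. By (5) and (6), $(DW)\tau$ is symmetric, as is $N\tau$. So $DW-N$ is similar to a symmetric matrix, and its square has nonnegative trace. Therefore

$$\mathbb Eg^2\ge2\,\mathbb E\operatorname{tr}(N\,DW)-\mathbb E\operatorname{tr}(N^2).$$

Differentiate $W=\nabla^*B$ and $x=\nabla^*\tau$ using (5). Pair the results with $N$ and $N^2$ respectively, and integrate by parts. Since $NB=N^2\tau=B\tau^{-1}B$, we obtain

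$$\mathbb E\operatorname{tr}(N\,DW)=\mathcal T+\mathbb E[\partial_kN_{ji}\,\partial_jB_{ik}],\qquad
\mathbb E\operatorname{tr}(N^2)=\mathcal T+\mathbb E[\partial_k(N^2)_{ji}\,\partial_j\tau_{ik}].$$

Thus $\mathbb Eg^2\ge\mathcal T+\mathbb EQ$, where

$$Q=2\,\partial_kN_{ji}\,\partial_jB_{ik}-\partial_k(N^2)_{ji}\,\partial_j\tau_{ik}.$$

This is a full contraction of tensors, with $\tau$ contravariant and $h$ covariant. It is therefore invariant under constant linear changes of coordinates. At a given point, choose coordinates in which $\tau=I$ and $h=\operatorname{diag}(h_i)$. There, both $S_{ijk}=\partial_k\tau_{ij}$ and $U_{ijk}=u_{ijk}$ are totally symmetric. Suppressing their indices, and with no summation,

$$\partial_kN_{ji}=U+Sh_i,\qquad \partial_jB_{ik}=U+S(h_i+h_k),\qquad \partial_k(N^2)_{ji}=(U+Sh_i)(h_i+h_j).$$

Using symmetry first in $j,k$ and then in $i,j$,

$$\begin{aligned}
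Q&=\sum_{i,j,k}(U+Sh_i)\big(2U+S(h_i+2h_k-h_j)\big)\\
&=\sum_{i,j,k}(U+Sh_i)\big(2U+S(h_i+h_j)\big)
=\frac12\sum_{i,j,k}\big(2U+S(h_i+h_j)\big)^2\ge0.
\end{aligned}$$

This proves (7).

**Step 3: the functions $g$ miss only affine functions.** Let $\mathcal G=\{A(A-1)u:u\in C_c^\infty\}$, and let $f\in L^2$ be orthogonal to $\mathcal G$. By elliptic regularity, $f$ is smooth, and $r=(A-1)f$ satisfies $Ar=0$.

Write $\Gamma(s,t)=\langle\tau\nabla s,\nabla t\rangle$ and $\Gamma(s)=\Gamma(s,s)$. If $As=\lambda s$ and $\zeta\in C_c^\infty$, integration by parts gives

$$\mathbb E\Gamma(\zeta s)=\lambda\,\mathbb E\zeta^2s^2+\mathbb Es^2\Gamma(\zeta).\tag{8}$$

For $R\ge1$, let $\chi(x)=\chi_0(x/R)$, where $0\le\chi_0\le1$ is smooth, compactly supported, and equal to 1 on the unit ball. Since $\tau$ is bounded, $\Gamma(\chi)\le C'/R^2$ and $|A\chi|\le C'\mathbf 1_{|x|\ge R}$. Here and below, $C'$ is independent of $R$.

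By (8), $\mathbb E\chi^6\Gamma(r)\le4\,\mathbb Er^2\Gamma(\chi^3)\le C'\|\chi^2r\|^2$. Also $A(\chi^4r)=rA(\chi^4)-8\chi^3\Gamma(\chi,r)$ and $|A(\chi^4)|\le C'\chi^2$. Hence

$$\|\chi^2r\|^2=\mathbb E\big[f\,(A-1)(\chi^4r)\big]\le C'\|f\|\,\|\chi^2r\|.$$

So $r\in L^2$. Now (8) gives $\mathbb E\Gamma(\chi r)\to0$ as $R\to\infty$, so $r$ is constant.

The function $s=f+r$ lies in $L^2$ and satisfies $As=s$. By (8), $\mathbb E\Gamma(s)<\infty$. For $u=\chi s$, it follows that $(A-1)u=sA\chi-2\Gamma(\chi,s)\to0$ in $L^2$. By (6),

$$\mathbb E\operatorname{tr}\big((\tau D^2u)^2\big)=\mathbb E[Au\,(A-1)u]\to0.$$

The integrand on the left is nonnegative, so $D^2s=0$ on every ball. Thus $f$ is affine.

**Step 4: duality.** We have $0\preceq D^2w_1\preceq M$ and $\mathbb E\operatorname{tr}(\tau M)=\mathbb E\langle x,\nabla V\rangle=d$. For $g\in\mathcal G$, Cauchy–Schwarz and (7) give

$$|\mathbb E\,gw_1|=|\mathbb E\operatorname{tr}(BD^2w_1)|
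\le\big(\mathbb E\operatorname{tr}(B\tau^{-1}BD^2w_1)\big)^{1/2}\big(\mathbb E\operatorname{tr}(\tau D^2w_1)\big)^{1/2}\le\sqrt d\,\|g\|.$$

So the projection of $w_1$ onto the closure of $\mathcal G$ has norm at most $\sqrt d$. By Step 3, the remainder is affine.

**Step 5: approximation.** In general, replace each $w_i$ by its Moreau envelope with parameter $\epsilon$. These envelopes are convex, have bounded Hessians, and increase to $w_i$ as $\epsilon\downarrow0$. Mollify each with uniform error at most $\epsilon$, and add $\epsilon|x|^2$. Steps 1–4 apply to the resulting functions and give affine functions $\ell_\epsilon$.

Choose $x_0$ with $V(x_0)<\infty$ and a sphere around $x_0$ on which $V\ge V(x_0)+2$. By compactness, the sum of the envelopes exceeds $V(x_0)+1$ on this sphere for all small $\epsilon$. Convexity then gives a common linear lower bound at infinity. Hence the normalizing constants converge by dominated convergence.

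On a small ball inside the domain of $V$, the approximations converge uniformly. The $L^2$ bound therefore keeps the coefficients of $\ell_\epsilon$ bounded. Pass to a convergent subsequence and apply Fatou's lemma. ∎

### C.2. Proof of Theorem 3.2

We replace each chord of $K$ by a Laplace distribution centered at its midpoint. The top and bottom of $K$ then give convex summands of a potential, and they continue to do so under exponential tilting.

Assume $z\ne z'$. After a rigid motion and a rescaling of one axis, we have coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ with $z=(0,0)$ and $z'=(0,1)$. Write

$$K=\{(y,t):y\in P,\ f(y)\le t\le g(y)\},$$

with $f$ convex and $g$ concave. Positive depth implies $0\in\operatorname{int}P$. Put $m=(f+g)/2$ and $\sigma=\sigma_K(z'-z)=|P|/|K|$.

The concave function $g-f$ has mean $1/\sigma$ on $P$. Its value at 0 is at least 1, so comparison with a cone gives $\sigma\le d$.

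**A dominating measure.** Let $\nu$ have density

$$Z^{-1}\exp\Big(\frac\sigma2\big(g(y)-f(y)\big)-\sigma|t-m(y)|\Big)\mathbf 1_P(y).$$

By Berwald's inequality,

$$Z=\frac2\sigma\int_Pe^{\sigma(g-f)/2}\le\frac{2|P|}\sigma\sum_{j\ge0}2^{-j}=4|K|.$$

The exponent is nonnegative on $K$, so $\nu\ge\mu_K/4$. Hence $z$ and $z'$ have depth at least $e^{-k'}$ under $\nu$, where $k'=k+\log4$.

For $|\alpha|<\sigma$, define

$$\Psi(\alpha)=\min_\xi\ \log\int e^{\langle\xi,y\rangle+\alpha t}\,d\nu.$$

The minimizer exists because $0\in\operatorname{int}P$. It is unique and smooth in $\alpha$, because covariance matrices under tilts of $\nu$ are positive definite.

We have $\Psi(0)\le0$. For $\alpha>0$, Markov's inequality and the depths of $z'$ and $z$ give $\Psi(\alpha)\ge\alpha-k'$ and $\Psi(-\alpha)\ge-k'$. Therefore

$$\alpha-2k'\le\Psi(\alpha)+\Psi(-\alpha)-2\Psi(0)\le\alpha^2\max_{[-\alpha,\alpha]}\Psi''.\tag{9}$$

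**The second derivative.** By the Schur complement formula, $\Psi''(\alpha)=\min_\ell\mathbb E(t-\ell(y))^2$. The minimum is over affine functions, and the expectation is under the tilt of $\nu$ by $\alpha$ and the minimizing $\xi$.

Let $|\alpha|\le\sigma/2$. Under this tilt, $t-m(y)$ is independent of $y$ and has variance

$$(\sigma-\alpha)^{-2}+(\sigma+\alpha)^{-2}\le5/\sigma^2.$$

The density of $y$ on $P$ is proportional to $e^{-w_1-w_2}$, where

$$w_1=-\frac{\sigma+\alpha}2\,g,\qquad w_2=\frac{\sigma-\alpha}2\,f-\langle\xi,y\rangle.$$

Extended by $+\infty$ outside $P$, both functions are convex and lower semicontinuous. By Proposition B.1, each of $f$ and $g$ is within $4\sqrt{d-1}/\sigma$ of an affine function in $L^2$. The same then holds for $m$. Thus $\Psi''(\alpha)\le16d/\sigma^2$.

Put $\alpha=b\sigma$ in (9). For $0<b\le1/2$, we get

$$\sigma\le2k'/b+16db.$$

If $k'\le2d$, take $b=\sqrt{k'/(8d)}$. This gives $\sigma\le8\sqrt{2dk'}\le18\sqrt{dk}$. If $k'>2d$, the bound $\sigma\le d$ suffices. ∎

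### C.3. Proof of Corollary 3.3

By homogeneity, assume $|\Sigma^{-1/2}v|=1/(2e)$. Standardized linear marginals of $\mu_K$ have density at most 1. So translating a halfspace by $v$ changes its probability by at most $1/(2e)$. If $z$ is the centroid, both $z$ and $z+v$ therefore have depth at least $1/(2e)$. Apply Theorem 3.2. ∎

### C.4. Proof of Theorem 3.1

**Part 1.** Let $D(z)$ denote depth under the regular distribution. By (4), $D(z)\le(1+\beta)D(z+v)+\delta$. Whenever $D(z)\ge\sqrt\delta$, it follows that

$$D(z+v)\ge\frac{1-\sqrt\delta}{1+\beta}D(z)\ge e^{-2(\beta+\sqrt\delta)}D(z).$$

Choose $z$ with $D(z)\ge1/(d+1)\ge\delta^{1/3}$, and put

$$j=\Big\lfloor\frac{\log(1/\delta)}{12(\beta+\sqrt\delta)}\Big\rfloor.$$

For $d\ge d_0$ we have $j\ge1$. By induction, $D(z+jv)\ge\sqrt\delta$. Both $z$ and $z+jv$ thus have depth at least $\sqrt\delta/\Lambda$ under $\mu_K$. Theorem 3.2 gives

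$$\Delta_K(v)\le\frac{\sigma_K(jv)}j\le\frac{C\sqrt{d\log(1/\delta)}}j,$$

which is the claim.

**Part 2.** Let $m=\lfloor(d-1)/2\rfloor$ and

$$K=\{(t,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m:\ |y|\le1+t,\ |z|\le1-t\}.$$

If $d$ is even, take the product with an interval. That coordinate is independent and will not be shifted, so it affects nothing below.

After rotating $y$ and $z$, any given halfspace depends only on $\xi=(t,y_1,z_1)$. On its compact support, $\xi$ has density proportional to $F^{(m-1)/2}$, where

$$F(\xi)=\big((1+t)^2-y_1^2\big)\big((1-t)^2-z_1^2\big)=1-2t^2-y_1^2-z_1^2+O(|\xi|^3).$$

The origin is the unique maximum of $F$ there, so $F\le e^{-c|\xi|^2}$. For $|\xi|\le1/4$, we also have $F\ge e^{-C|\xi|^2}$ and $|\nabla\log F|\le C|\xi|$. It follows that $\mathbb P(|\xi|>\rho)\le\delta$ for some $\rho=C\sqrt{\log(1/\delta)/d}\le1/8$.

Let $v$ shift $t$ by $s=c\beta/(d\rho)\le\rho$. On $\{|\xi|\le\rho\}$, a shift by $\pm s$ changes the density by a factor of at most $e^{Cd\rho s}\le1+\beta$. This proves (4).

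Finally, in the first $2m+1$ coordinates, $K\cap(K+v)$ is a translate of $(1-s/2)K$. Hence $\Delta_K(v)\ge1-e^{-ms}$, as required. ∎

### C.5. Proof of Proposition 4.1

By the VC inequality, with probability at least $1-1/n$ both empirical distributions approximate all halfspace probabilities within $\eta$. On this event the true $\theta$ is feasible. Let $\hat\theta$ be any feasible vector and $v=\hat\theta-\theta$. Combining the empirical errors with the alignment of $p$ and $q$ gives, for every halfspace $H$,

$$p(H)\le(1+\beta)^2p(H\pm v)+12\eta.\tag{10}$$

1. By (10), $p$ and its translate by $v$ are $(3\beta,n^{-2/5})$-aligned on slices. Apply Theorem 3.1.

2. The outer halfspace $H_i$ of each facet has $p(H_i)=0$. By (10), $p(H_i-v)\le n^{-2/5}$. Summing over facets and using regularity gives $\Delta_K(v)\le\Lambda mn^{-2/5}$.

3. By affine invariance, assume that $\mu_K$ is centered with identity covariance. For every unit vector $u$,
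$$|\langle u,\mathbb E_qx-\mathbb E_px\rangle|\le\beta\,\mathbb E_p|\langle u,x\rangle|\le\beta\sqrt\Lambda.$$
The sampling error of $\bar Y-\bar X$ has mean square at most $3\Lambda d/n$. Apply Corollary 3.3. ∎

### C.6. Proof of Theorem 2.1

Proposition 4.1 proves (2). For (3), assume $\beta>0$ and set

$$L=200\log n,\qquad T=\frac{2d}L+50\log n,\qquad r=\frac{\beta\sqrt d}{48LT\sqrt{\log n}},\qquad\epsilon=n^{-20}.$$

Take $d_0$ large and the constant in $n\le e^{cd}$ small. Then $T\le d/4096$ and $d/L\ge8$, and every error below that is exponentially small in $d$ is at most $n^{-25}$. Also $r\le1/\sqrt d$, because $LT\ge2d$.

**Step 1: the random body.** Let $G$ be a standard Gaussian vector with law $\gamma$, and let $a_L=\mathbb E|G_1|^L$. Take a Poisson process of pairs $(u,s)\in\mathbb R^d\times(0,\infty)$ with intensity $a_L^{-1}\gamma(du)\,ds$. Let $K$ be the intersection of the slabs $\{x:|\langle u,x\rangle|^L\le s\}$.

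The slabs that miss $x$ have total intensity $|x|^L$. Hence

$$\mathbb P(x\in K)=e^{-|x|^L},\qquad \mathbb E|K|=Z:=\int e^{-|x|^L}dx<\infty.$$

Only finitely many slabs fail to contain the unit ball, so $K$ has nonempty interior. Having finite volume, it is almost surely a symmetric convex body.

Let $\pi$ have density $e^{-|x|^L}/Z$. Under $\pi$, the direction is uniform, and $|x|^L$ is an independent Gamma variable of shape $d/L$. Thus $\mathbb E_\pi e^{b|x|^L}=(1-b)^{-d/L}$ for $b<1$.

**Step 2: volumes concentrate.** The slabs that miss both $x$ and $y$ have intensity

$$\omega(x,y)=a_L^{-1}\,\mathbb E\min(|\langle G,x\rangle|,|\langle G,y\rangle|)^L\le\min(|x|^L,|y|^L).$$

Suppose that $|\cos\angle(x,y)|\le1/4$. Then the corresponding unit vectors satisfy $|\hat x\pm\hat y|/2\le0.8$. Since $\min(|a|,|b|)\le\max_\pm|a\pm b|/2$, we get

$$\omega(x,y)\le\kappa(|x|^L+|y|^L),\qquad\kappa:=2(0.8)^L\le2n^{-44}.\tag{11}$$

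Splitting according to the angle,

$$\mathbb E_{\pi\otimes\pi}e^\omega\le(1-\kappa)^{-2d/L}+2e^{-d/32}4^{d/L}\le1+\epsilon.$$

The covariance of $\mathbf 1_K(x)$ and $\mathbf 1_K(y)$ is $e^{-|x|^L-|y|^L}(e^{\omega(x,y)}-1)\ge0$. So every fixed bounded function $w$ satisfies

$$\operatorname{Var}\int_Kw\le\epsilon\|w\|_\infty^2Z^2.\tag{12}$$

**Step 3: conditioning on a sample barely changes the body.** Call $\mathbf x=(x_1,\dots,x_{2n})$ *good* if $|x_i|^L\le2T$ for all $i$ and all pairwise cosines are at most $1/32$ in absolute value. Let $K^{\mathbf x}\supseteq K$ be obtained by deleting every slab that misses some $x_i$. By the Poisson property, it has the law of $K$ conditioned on $\mathbf x\subset K$.

Let $\mathbf x$ be good. If a direction has absolute cosine above $1/4$ with $j\ge1$ of its points, summing their signed unit vectors gives $j^2/16<j+j^2/32$. Hence $j<32$. The set $E$ of directions with $j\ge1$ has measure at most $4ne^{-d/32}$. By (11),

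$$\sum_i\omega(y,x_i)\le2n\kappa(|y|^L+2T)+64T\,\mathbf 1_E(\hat y).$$

Since $\mathbb P(y\in K^{\mathbf x})\le\exp(-|y|^L+\sum_i\omega(y,x_i))$, we obtain

$$\frac{\mathbb E|K^{\mathbf x}|}Z\le e^{4n\kappa T}(1-2n\kappa)^{-d/L}\big(1+4ne^{64T-d/32}\big)\le1+\epsilon.$$

Therefore

$$\mathbb E|K^{\mathbf x}\setminus K|\le\epsilon Z.\tag{13}$$**Step 4: a reweighting hides the shift.** Fix $|\theta|\le r$. With $\pi$-probability at least $1-3n^{-25}$,

$$|x|^L\le T,\qquad|\langle\hat x,\theta\rangle|\le r\sqrt{50\log n/d}.$$

Put $\rho=T^{1/L}\ge1$. For such $x$,

$$\big||x\pm\theta|^2-|x|^2\big|\le16\rho^2r\sqrt{\log n/d}=\frac{\beta\rho^2}{3LT}.$$

The derivative of $s^{L/2}$ on $[0,\rho^2(1+1/L)]$ is at most $LT/\rho^2$. Hence

$$\big||x\pm\theta|^L-|x|^L\big|\le\beta/3.\tag{14}$$

Let $w(x)$ be $\exp(|x|^L-|x+\theta|^L)$, clipped to $[e^{-\beta/3},e^{\beta/3}]$. Define $p=\mu_K$ and $q\propto w\mathbf 1_K$. These distributions are $(\beta,\beta)$-aligned, because $e^{2\beta/3}\le1+\beta$. Splitting the integral according to whether clipping occurs gives

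$$\int w(x)e^{-|x|^L}dx\le(1+\epsilon)Z.\tag{15}$$

**Step 5: the data carry almost no information.** Let $\mathsf P_\theta$ be the joint law of the body and the data in this instance. Define a second law $\mathsf Q_\theta$ as follows. Draw all $X_i$ and $Y_j$ independently from $\pi$, and put $\mathbf x=(X_1,\dots,X_n,Y_1-\theta,\dots,Y_n-\theta)$. Then take the body $K^{\mathbf x}$, with $K$ independent of the data. Under $\mathsf Q_\theta$, the law of the data does not depend on $\theta$.

Let $\mathcal E$ be the event that $\mathbf x$ is good and no $w(Y_j-\theta)$ is clipped. Step 4 controls the norms and the clipping. For the angles, note that $\pi(|x|\le1/2)\le e2^{-d}$, and that a shift by $\theta$ changes the direction of any longer vector by $O(d^{-1/2})$. The unshifted cosines are all at most $1/64$ in absolute value, except with probability $4n^2e^{-d/8192}$. Thus $\mathsf Q_\theta(\mathcal E^c)\le\epsilon$.

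Subadditivity of the intensity gives $\mathbb P(\mathbf x\subset K)\ge\prod_ie^{-|x_i|^L}$. On $\mathcal E$, we also have $w(Y_j-\theta)e^{-|Y_j-\theta|^L}=e^{-|Y_j|^L}$. So at a body $K'\supset\mathbf x$, the ratio of the two densities satisfies

$$\frac{d\mathsf P_\theta}{d\mathsf Q_\theta}\ge\Big(\frac Z{|K'|}\Big)^n\Big(\frac Z{\int_{K'}w}\Big)^n
\ge1-n\Big(\frac{|K'|}Z-1\Big)_+-n\Big(\frac{\int_{K'}w}Z-1\Big)_+.$$

Take the expectation with $K'=K^{\mathbf x}$, using (12), (13) and (15). This gives

$$\operatorname{TV}(\mathsf P_\theta,\mathsf Q_\theta)\le\epsilon+7n\sqrt\epsilon\le n^{-8}.\tag{16}$$

**Step 6: a small shift destroys the overlap.** Let $O(v)=\mathbb E|K\cap(K+v)|/Z$. Then

$$O(v)=\frac1Z\int\exp\Big(-a_L^{-1}\mathbb E\max(|\langle G,y\rangle|,|\langle G,y+v\rangle|)^L\Big)dy=\mathbb E_\pi e^{-J(y,v)},$$

where $J(y,v)=a_L^{-1}\mathbb E(|\langle G,y+v\rangle|^L-|\langle G,y\rangle|^L)_+$. The first formula shows that $O$ is log-concave.

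Suppose that $v=\alpha\hat y+v_\perp$, with $\alpha\ge0$ and $v_\perp\perp y$. Convexity of $|\cdot|^L$ gives

$$J(y,v)\ge\frac{L|y|^{L-1}}{a_L}\,\mathbb E\Big[|G_1|^{L-1}\big(\alpha|G_1|+|v_\perp|G_2\big)_+\Big]\ge c\sqrt L\,|y|^{L-1}|v|.$$

For the last step, restrict to $G_2>0$ and use $a_L^2\le a_{L-1}a_{L+1}=La_{L-1}^2$.

By symmetry and Chebyshev's inequality, with $\pi$-probability at least $1/4$ we have both $\alpha\ge0$ and $|y|^L\ge d/(2L)$. Since $L\ge\log d$, the latter implies $|y|^{L-1}\ge d/(2eL)$. Therefore

$$1-O(v)\ge\tfrac14\big(1-e^{-cd|v|/\sqrt L}\big).$$

Log-concavity and $O(0)=1$ give $O(v)\le O(v/j)^j$. Letting $j\to\infty$, we obtain

$$O(v)\le e^{-cd|v|/\sqrt L}.\tag{17}$$

**Step 7: conclusion.** For every $v$,

$$\frac{|K^{\mathbf x}\cap(K^{\mathbf x}+v)|}{|K^{\mathbf x}|}\le\frac{|K\cap(K+v)|+2|K^{\mathbf x}\setminus K|}Z+\Big|1-\frac{|K^{\mathbf x}|}Z\Big|.$$

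Fix any estimator. Under $\mathsf Q_\theta$, condition on data in $\mathcal E$ and take $v=\hat\theta-\theta$. By (12) and (13), the right side has conditional expectation at most $O(v)+5\sqrt\epsilon$.

Now draw $\theta$ uniformly from the ball of radius $r$. Under the laws $\mathsf Q_\theta$, the estimate is independent of $\theta$. So $|\hat\theta-\theta|<r/2$ has probability at most $2^{-d}$. Combining this with (16) and (17), the true expected overlap is at most

$$e^{-cdr/\sqrt L}+1/n.$$

Since $LT\le C(d+\log^2n)$,

$$\frac{dr}{\sqrt L}\ge\frac{c\beta\sqrt d}{(1+d^{-1}\log^2n)\log n}.$$

The worst-case loss is at least the average loss under this prior, which proves (3). ∎
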